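# Gradient Tracking with Multiple Local SGD Steps: Improved Non-Convex Rates That Are Tight on Translation-Invariant Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Local stochastic gradient tracking (LSGT) lets each of $N$ agents take $E$ SGD steps between gossip rounds. Ge and Chang proved that, over $T$ rounds, it has linear speedup on smooth non-convex problems if $E\le(T/N^5)^{1/3}$. We keep their setting: a doubly stochastic, possibly non-symmetric mixing matrix with gap $\delta$, and independent noise of bounded variance. For the unchanged algorithm, we replace their network factor $N/\delta^4$ by an explicit quantity $H\le5/\delta^3$, and enlarge the stepsize range by a factor of order at least $N$. For every translation-invariant network and every $E\ge2$, we prove matching lower bounds for constant stepsizes in this range. On these networks, unless one round averages exactly, the range is also optimal up to a constant. Within it, linear speedup holds if and only if $E=O(T^{1/3}/(NH^{2/3}))$, and with noisy gradients no choice of $E$ reaches accuracy $\epsilon$ in $o(\epsilon^{-3/2})$ rounds. Finally, changing one line of LSGT removes this barrier. For large $E$, the modified method needs $O(1/(\delta\epsilon))$ rounds, with one exchange per round and no symmetry assumption.**

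## I. INTRODUCTION

Learning tasks whose data are spread over a network of $N$ agents commonly take the form

$$\min_{y\in\mathbb R^p}F(y)\triangleq\frac1N\sum_{n=1}^Nf_n(y),\tag{1}$$

where agent $n$ observes only stochastic gradients of its own smooth, possibly non-convex cost $f_n$. Gradient tracking (GT) compensates for the differences among the $f_n$, and local SGD steps are meant to save communication.

The LSGT algorithm of Ge and Chang [1], [2] combines the two. With spectral gap $\delta$ and stepsize $\gamma=O(\delta^2/(NLE))$, their main theorem bounds the stationarity error after $T$ rounds by

$$O\left(\frac{\Delta}{\gamma ET}+\frac{L\gamma\sigma^2}{N}+\frac{L^2\gamma^2E^2}{\delta^4}\Big(N\sigma^2+\frac{\phi_v^0}{T}\Big)\right),\tag{2}$$

where $\phi_v^0$ is the initial tracking error and the other constants are defined in Section II.

Liu et al. [3] analyzed essentially the same recursion, called Periodical GT, for symmetric matrices and an exactly averaged initial tracker. They noticed that one noise term in their upper bound does not decrease with $E$, and designed K-GT to improve it. Related local GT recursions were studied for strongly convex costs in [10] and for exact gradients in [11].

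More is known for $E=1$. A network factor $\delta^{-3}$ was obtained in [6], and smaller factors for symmetric matrices in [7], [8]. For the mean-square distance to a minimizer, Alghunaim, Cai and Sayed [9] gave bounds that involve the individual eigenvalues, and showed that the cubic order can occur. Among other algorithms, LED [4] and LMT [5] have better guarantees than (2), but require symmetric positive semidefinite mixing. Methods with large batches and inner gossip loops are nearly minimax optimal [12], [13]. These results do not determine the true rate of LSGT, or how many local steps it can use.

This paper makes three contributions, compared with earlier work in Table I.

1. We improve (2) for the same algorithm, initialization and assumptions (Theorem 1). The bound is expressed through explicit network constants $\kappa$ and $H$.
2. For translation-invariant networks and $E\ge2$, we show that every term of the new bound is attained, in the error measure of [1], once $T$ is at least of order $1/(\gamma LE)$. Unless one round averages exactly, the stepsize range is also sharp (Theorem 2). This gives a necessary and sufficient condition for linear speedup in that range (Corollary 1).
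3. We show that smoothing the input of the tracker gives the rate of LED without symmetry or semidefiniteness (Theorem 3).

Our lower bounds concern LSGT with a constant stepsize. We do not claim optimality among all algorithms, and LMT has the better worst-case dependence on $\delta$ on the matrices it covers.

**TABLE I:** Rounds to reach accuracy $\epsilon$, in addition to the common term $1/(NE\epsilon^2)$

| Algorithm | $W$ | Additional rounds |
|---|---|---|
| LSGT, best obtainable from (2) | d.s. | $\sqrt N\delta^{-2}\epsilon^{-3/2}+N\delta^{-2}\epsilon^{-1}$ |
| Periodical GT [3] | symm. | $\delta^{-2}\epsilon^{-3/2}+\delta^{-2}\epsilon^{-1}$ |
| **LSGT (Theorem 1)** | d.s. | $\sqrt H\epsilon^{-3/2}+(\kappa+\delta^{-1})\epsilon^{-1}$ |
| **LSGT (Theorem 1)** | lazy | $\delta^{-1}\epsilon^{-3/2}+\delta^{-3/2}\epsilon^{-1}$ |
| **LSGT (Theorem 1)** | p.s.d. | $\delta^{-1/2}\epsilon^{-3/2}+\delta^{-1}\epsilon^{-1}$ |
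| K-GT [3] | symm. | $\delta^{-2}E^{-1/2}\epsilon^{-3/2}+\delta^{-2}\epsilon^{-1}$ |
| LED [4] | p.s.d. | $\delta^{-1/2}E^{-1/2}\epsilon^{-3/2}+\delta^{-1}\epsilon^{-1}$ |
| LMT [5] | p.s.d. | $\delta^{-1/4}E^{-1/2}\epsilon^{-3/2}+\delta^{-1/2}\epsilon^{-1}$ |
| **Smoothed LSGT (Theorem 3)** | d.s. | $\delta^{-1/2}E^{-1/2}\epsilon^{-3/2}+\delta^{-1}\epsilon^{-1}$ |

All matrices are doubly stochastic ("d.s."). "Symm." means symmetric, "lazy" means $W_{n,n}\ge1/2$, and "p.s.d." means symmetric positive (semi)definite. The quantities $L,\Delta,\sigma,\zeta$ are treated as constants.

**Notation:** $J=\frac1N\mathbf 1\mathbf 1^\top$ and $\Pi=I-J$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Capital letters stack the agents' vectors as rows, and $\bar y$ is the average of the $y_n$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$.

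## II. PROBLEM SETTING

The $N\ge2$ agents communicate over a graph through a nonnegative mixing matrix $W$, and start from a common point $y^0$. The assumptions are those of [1], with $\lambda_w$ defined as in [2].

**Assumption 1** *The graph is connected.*

**Assumption 2** *$W$ is doubly stochastic and $\lambda_w\triangleq\|W-J\|<1$. We put $\delta=1-\lambda_w$.*

**Assumption 3** *$F(y^0)-\inf F\le\Delta<\infty$.*

**Assumption 4** *Every $\nabla f_n$ is $L$-Lipschitz.*

**Assumption 5** *Given all earlier samples, the agents' stochastic gradients are independent and unbiased, and each has variance at most $\sigma^2$.*

Our $\sigma^2$ is the mini-batch variance $\sigma^2/|\mathcal I|$ of [1], where independence is implicit. No global bound on heterogeneity is assumed. We only let $\zeta$ be a number with

$$\frac1N\sum_n\|\nabla f_n(y^0)-\nabla F(y^0)\|^2\le\zeta^2 .$$

One can always take $\zeta^2=\phi_v^0/N$.

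Let $R(z)=\sum_{k\ge0}z^kW^k\Pi$. The network constants are

$$\kappa=\max_{|z|=1}\max\big\{\|R(z)\|,\ \|(I-W)R(z)^2\|\big\},\qquad H=H_0+H_1,$$

$$H_0=\frac1N\sum_{k\ge0}\|W^k\Pi\|_F^2,\qquad H_1=\frac1N\sum_{k\ge0}(k+1)^2\|(I-W)W^k\|_F^2 .$$

**Proposition 1** *Under Assumption 2, $1\le\kappa\le2/\delta^2$, $H_0\le1/\delta$ and $H\le5/\delta^3$. If $W$ is lazy, then $\kappa\le\sqrt2\,\delta^{-3/2}$ and $H\le2/\delta^2$. If $W$ is normal with eigenvalues $1,\lambda_2,\dots,\lambda_N$, then*

$$\kappa=\max_{i\ge2}\frac{|1-\lambda_i|}{(1-|\lambda_i|)^2}\ge\frac1\delta,\qquad H\asymp\frac1N\sum_{i\ge2}\frac{|1-\lambda_i|^2}{(1-|\lambda_i|)^3},\qquad H_1\ge\frac H5.\tag{3}$$

*In particular, $\kappa=1/\delta$ and $H\lesssim1/\delta$ for symmetric positive semidefinite $W$.*

We call $W$ *translation-invariant* if the agents are indexed by a finite abelian group and $W_{n,j}$ depends only on $n-j$. Rings, tori, hypercubes and exponential graphs with position-independent weights are examples. Such a matrix is normal, though not necessarily symmetric. The characters of the group form a basis of eigenvectors, and their entries have modulus one.

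## III. LSGT AND ITS SMOOTHED VARIANT

Algorithm 1 describes both methods. They differ only in the vector $m_n^r$ supplied to the tracker.

---

**Algorithm 1** LSGT and smoothed LSGT for problem (1)

**Initialize** $y_n^0=y^0$ and $c_n^{-1}=0$. **For** $r=0,\dots,T-1$, each agent $n$ does the following.

1. Sample $g_n^{r,0}$ at $y_n^r$, and set

$$\text{LSGT:}\quad m_n^r=g_n^{r,0};\tag{4a}$$

$$\text{smoothed LSGT:}\quad m_n^0=0,\quad m_n^r=\lambda_wm_n^{r-1}+\frac\delta E\sum_{q=0}^{E-1}g_n^{r-1,q}\quad(r\ge1).\tag{4b}$$

2. Send $(y_n^r,\ c_n^{r-1}+m_n^r)$ to the neighbors, and set

$$y_n^{r,0}=\sum_jW_{n,j}y_j^r,\qquad c_n^r=\sum_jW_{n,j}(c_j^{r-1}+m_j^r)-m_n^r.$$

3. For $q=0,\dots,E-1$, set $y_n^{r,q+1}=y_n^{r,q}-\gamma(g_n^{r,q}+c_n^r)$, where $g_n^{r,q}$ is sampled at $y_n^{r,q}$ if $q\ge1$.
4. Set $y_n^{r+1}=y_n^{r,E}$.

---

**Remark 1** *(Relation to [1]) With (4a), the substitutions $v_n^{r,q}=g_n^{r,q}+c_n^r$ and $v_n^r=g_n^{r,0}+c_n^{r-1}$ give exactly Algorithm 1 of [1], including its initialization.*

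**Remark 2** *(Comparison with [3], [5]) Rule (4b) combines two known devices. Averaging over a round comes from SCAFFOLD [17] and K-GT [3]. Tracking a moving average of these averages is used in LMT [5]. What we add is that, with the weight in (4b), they give linear dependence on $1/\delta$ for non-symmetric $W$.*

## IV. CONVERGENCE ANALYSIS

The error measure of [1] is

$$\mathcal M_T=\frac1T\sum_{r=0}^{T-1}\mathbb E\Big\|\frac1N\sum_{n=1}^N\nabla f_n(y_n^r)\Big\|^2 .$$

Our lower bounds hold for $\mathcal M_T$. Our upper bounds hold for the larger quantity

$$\mathcal M_T^+=\mathcal M_T+\frac1T\sum_{r=0}^{T-1}\mathbb E\Big[\|\nabla F(\bar y^r)\|^2+\frac{L^2}N\|\Pi Y^r\|_F^2\Big].$$

**Theorem 1** *Let Assumptions 1 to 5 hold. For all $E,T\ge1$ and $0<\gamma\le1/(24\kappa LE)$, LSGT satisfies*

$$\mathcal M_T^+\lesssim\Psi(\gamma)\triangleq\frac{\Delta}{\gamma ET}+\frac{L\gamma\sigma^2}{N}+L^2\gamma^2E^2\Big(H\sigma^2+\frac{\lambda_w^2\zeta^2}{\delta^3T}\Big).\tag{5}$$

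*Proof sketch:* The consensus error is a linear filter applied to the sampled gradients. We split these gradients into noise, gradients at a slowly moving reference point, and a remainder. We then close the loop by a small-gain argument, a technique applied to GT in [14]. Appendices A and B contain the full proof. ∎

For the converse, let $\mathcal M_T^*(\gamma)$ be the supremum of $\mathcal M_T$ for LSGT over all dimensions, functions and oracles that satisfy the assumptions with given $L,\Delta>0$ and $\sigma,\zeta\ge0$.

**Theorem 2** *Let $W$ be translation-invariant and satisfy Assumption 2, and let $E\ge2$. Put $C_0=8192$. There is a universal constant $C_1$ for which the following hold.*

*(i) Let $0<\gamma\le C_0/(\kappa LE)$. If $\gamma LET\ge C_1$, then $\mathcal M_T^*(\gamma)\gtrsim\Psi(\gamma)$. Otherwise $\mathcal M_T^*(\gamma)\gtrsim L\Delta$.*

*(ii) Let $\gamma>C_0/(\kappa LE)$, $W\ne J$ and $\zeta>0$. Then $\liminf_{T\to\infty}\mathcal M_T^*(\gamma)>0$, even if $\sigma=0$.*

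The proof is in Appendices C and D. The instance for the term $H\sigma^2$ has noise whose variance depends on the query point, as Assumption 5 permits.

**Corollary 1** *Under Assumptions 1 to 5 with $\Delta>0$, some $\gamma\le1/(24\kappa LE)$ gives, for LSGT,*

$$\mathcal M_T^+\lesssim\mathcal R_T\triangleq\sqrt{\frac{L\Delta\sigma^2}{NET}}+\Big(\frac{L\Delta\sigma\sqrt H}{T}\Big)^{2/3}+\frac{\kappa L\Delta}{T}+\frac{(L\Delta\lambda_w\zeta)^{2/3}}{\delta T}.\tag{6}$$

*If $W$ is translation-invariant and $E\ge2$, then $\mathcal M_T^*(\gamma)\gtrsim\min\{L\Delta,\mathcal R_T\}$ for every $\gamma\le C_0/(\kappa LE)$. In that case, for fixed $L,\Delta,\sigma>0$ and fixed $\zeta$, a stepsize in this range guarantees the rate $O(1/\sqrt{NET})$ if and only if*

$$E=O\Big(\frac{T^{1/3}}{NH^{2/3}}\Big).\tag{7}$$

*Proof:* For (6), take

$$\gamma E=\min\Big\{\frac1{24\kappa L},\ \Big(\frac{NE\Delta}{L\sigma^2T}\Big)^{1/2},\ \Big(\frac{\Delta}{L^2(H\sigma^2T+\lambda_w^2\zeta^2/\delta^3)}\Big)^{1/3}\Big\}.$$

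Conversely, let $\gamma\le C_0/(\kappa LE)$. The first term of $\Psi$ is at least $\kappa L\Delta/(C_0T)$. Pairing it with each other term and applying the AM–GM inequality gives $\Psi\gtrsim\mathcal R_T$.

The second term of (6) is at most of the order of the first exactly when $N^3E^3H^2=O(T)$, which is (7). By (3), $NH\gtrsim\kappa\ge1/\delta$, so (7) also controls the last two terms. ∎

**Remark 3** *(Impact of the number of local updates) For constant $\delta$, (7) improves the condition $E\le T^{1/3}/N^{5/3}$ of [1] by a factor of order $N^{2/3}$. It also shows that the exponent $1/3$ cannot be raised. The second term of (6) does not contain $E$. Hence, in the setting of the lower bound and for $\epsilon$ below a constant multiple of $L\Delta$, LSGT needs $\Omega(L\Delta\sigma\sqrt H\epsilon^{-3/2})$ rounds however large $E$ is. Spending the $E$ samples on one larger batch would divide this term of (6) by $E^{1/3}$, by Theorem 1 with one step per round.*

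**Remark 4** *(Impact of data heterogeneity) The instances for the first three terms of (5) have identical convex local functions. The barrier in Remark 3 is therefore not caused by heterogeneity. It arises because the noise of a single sample enters $c_n^r$ and is then applied $E$ times.*

Rule (4b) removes this effect and also widens the worst-case stepsize range.

**Theorem 3** *Let Assumptions 1 to 5 hold. For all $E,T\ge1$ and $0<\gamma\le\delta/(24LE)$, smoothed LSGT satisfies*

$$\mathcal M_T^+\lesssim\frac{\Delta}{\gamma ET}+\frac{L\gamma\sigma^2}{N}+L^2\gamma^2E^2\Big(\frac{H_0\sigma^2}{E}+\frac{\zeta^2}{\delta^3T}\Big).\tag{8}$$

The proof is in Appendix E. Tuning $\gamma$ as in Corollary 1 gives the round complexity

$$O\Big(\frac{L\Delta\sigma^2}{NE\epsilon^2}+\frac{L\Delta\sigma\sqrt{H_0}}{\sqrt E\,\epsilon^{3/2}}+\frac{L\Delta+(L\Delta\zeta)^{2/3}}{\delta\epsilon}\Big).$$

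Since $H_0\le1/\delta$, linear speedup now holds for $E=O(\delta^2T/N^3)$.

## V. EXAMPLES

Table II evaluates (3) on four translation-invariant networks. The first two use the lazy simple random walk. The biased ring has self-weight $1/2$ and neighbor weights $1/3$ and $1/6$. In the last row, $N$ is even and $P_{N/2}$ is the cyclic shift by $N/2$.

**TABLE II:** Orders of the network constants

| Network | $1/\delta$ | $\kappa$ | $H$ | Factor $N/\delta^4$ in (2) |
|---|---|---|---|---|
| Ring | $N^2$ | $N^2$ | $N$ | $N^9$ |
| Square torus | $N$ | $N$ | $\log N$ | $N^5$ |
| Biased ring | $N^2$ | $N^3$ | $N^3$ | $N^9$ |
| $(1-\delta)P_{N/2}+\delta J$ | $\delta^{-1}$ | $\delta^{-2}$ | $\delta^{-3}$ | $N\delta^{-4}$ |

On both rings, the eigenvalue at frequency $\varphi\in[-\pi,\pi]$ has $1-|\lambda|\asymp\varphi^2$. However, $|1-\lambda|$ has order $\varphi^2$ on the first and $|\varphi|$ on the second. By Theorem 2, the order of the gap alone therefore does not determine the rate of LSGT.

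## VI. CONCLUSION

We have sharpened the convergence theorem of LSGT under its original assumptions. On translation-invariant networks with $E\ge2$, the result determines the worst-case rate and the number of useful local steps throughout the stepsize range of Theorem 2(i). Smoothing the tracker input removes the limitation exposed by the lower bound. Matching lower bounds for every individual mixing matrix, especially non-normal ones, remain open.

## APPENDIX

Throughout, $\eta=\gamma E$.

### A. A lemma common to both algorithms

For a sequence of random $N\times p$ matrices, put $\|U\|_T^2=\frac1{NT}\sum_{r<T}\mathbb E\|U^r\|_F^2$. For an array $(U^{r,q})_{0\le q<E}$, put $\|U\|_T=\max_q\|U^{\cdot,q}\|_T$. A vector $x$ is identified with $\mathbf 1x^\top$.

Let $z$ act as the delay $(zU)^r=U^{r-1}$, with $U^{-1}=0$. For $\mathcal K(z)=\sum_{k\ge0}K_kz^k$ with summable coefficients, we use two facts.

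- **(F1)** $\|\mathcal KU\|_T\le\max_{|z|=1}\|\mathcal K(z)\|\,\|U\|_T$. This follows from Parseval's identity after setting $U^r=0$ for $r\ge T$.
- **(F2)** If the rows of all the $U^r$ are pairwise orthogonal in $L^2$ with second moments at most $s^2$, then $\|\mathcal KU\|_T^2\le\frac{s^2}N\sum_k\|K_k\|_F^2$. This follows by expanding the square.

The query points are $X^{r,0}=Y^r$ and $X^{r,q}=Y^{r,q}$ for $1\le q<E$. Write $G^{r,q}=\nabla\mathbf f(X^{r,q})+\Xi^{r,q}$, where $\nabla\mathbf f$ applies $\nabla f_n$ to row $n$. All second moments are finite, by induction.

Step 2 of Algorithm 1 reads $C^r=WC^{r-1}-(I-W)M^r$. Hence

$$C=-(I-W)RM=-\Pi M+WR(1-z)M,\qquad\mathbf 1^\top C^r=0.\tag{9}$$

With the single index $t=rE+q$, it follows that $\bar x^{t+1}=\bar x^t-\gamma(\mu^t+\bar\xi^t)$. Here $\mu^t=\frac1N\sum_n\nabla f_n(x_n^t)$, and the $\bar\xi^t$ are martingale differences of variance at most $\sigma^2/N$.

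Since $\Pi Y^0=0$, we also have $\Pi X=\mathcal LG$ for the linear map

$$(\mathcal LU)^{\cdot,0}=-zR\Big(\eta C+\gamma\sum_{q<E}U^{\cdot,q}\Big),\qquad(\mathcal LU)^{\cdot,q}=W(\mathcal LU)^{\cdot,0}-\gamma\sum_{j<q}\big(C+\Pi U^{\cdot,j}\big)\quad(q\ge1).\tag{10}$$

In (10), $C$ is computed from $U$ in place of $G$, through (4) and (9). Let $B^0$ denote the constant array $\nabla\mathbf f(y^0)$, and put $S=\mathcal L(\Xi+B^0)$.

**Lemma 1** *Suppose that, for some $K\ge1$,*

*(a) $\|\mathcal LU\|_T\le8K\eta\|U\|_T$ for every array $U$;*

*(b) $\|\mathcal LB\|_T\le4K^2\eta\|(1-z)B\|_T$ for every array $B$ that does not depend on $q$.*

*Let $\theta=K\eta L\le1/24$, and define*

$$a^2=\frac1{ET}\sum_{t<ET}\mathbb E\|\mu^t\|^2,\qquad\nu^2=\frac{L\gamma\sigma^2}N,\qquad\Gamma^2=\frac\Delta{\eta T}+\nu^2+L^2\|S\|_T^2 .$$

*Then $\mathcal M_T^+\lesssim\Gamma^2$, $a\lesssim\Gamma$, and $L\|\Pi X-S\|_T\lesssim\theta\,\Gamma$.*

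*Proof:* Define a reference sequence by $\tilde y^0=y^0$ and $\tilde y^{r+1}=\tilde y^r+(\bar y^r-\tilde y^r)/K$. Then

$$\bar y^{r+1}-\tilde y^{r+1}=\Big(1-\frac1K\Big)(\bar y^r-\tilde y^r)-\gamma\sum_{q<E}(\mu^{r,q}+\bar\xi^{r,q}).$$

Apply (F1) to the gradient part and orthogonality to the noise part. This gives $\|\bar y-\tilde y\|_T\le K\eta a+\sqrt{K\gamma\eta\sigma^2/N}$. In the same way, $\|\bar x^{\cdot,q}-\bar y\|_T\le\eta a+\sqrt{\gamma\eta\sigma^2/N}$. Thus $\varrho\triangleq\max_q\|\bar x^{\cdot,q}-\tilde y\|_T$ satisfies

$$L\varrho\le2\theta a+2\sqrt\theta\,\nu.\tag{11}$$

Put $e=\|\Pi X\|_T$ and $B^r=\nabla\mathbf f(\tilde y^r)$, and define $D$ by

$$G=(\Xi+B^0)+(B-B^0)+D.$$

Smoothness gives $\|D\|_T\le L(e+\varrho)$ and $\|(1-z)(B-B^0)\|_T\le L\varrho/K$. By (a) and (b),

$$\|\Pi X-S\|_T\le12\theta(e+\varrho).\tag{12}$$

As $12\theta\le1/2$, we obtain $e\le2\|S\|_T+\varrho$. With (11), this yields

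$$Le\le2L\|S\|_T+a/12+\nu.\tag{13}$$

Next, smoothness and Assumption 5 give

$$\mathbb EF(\bar x^{t+1})\le\mathbb E\Big[F(\bar x^t)-\frac\gamma2\|\nabla F(\bar x^t)\|^2-\frac\gamma2(1-L\gamma)\|\mu^t\|^2+\frac\gamma2\|\nabla F(\bar x^t)-\mu^t\|^2\Big]+\frac{\gamma\nu^2}2.$$

We have $\|\nabla F(\bar x^t)-\mu^t\|^2\le L^2\|\Pi X^t\|_F^2/N$ and $L\gamma\le1/2$. Summing over $t$,

$$\frac1E\sum_{q<E}\|\nabla F(\bar x^{\cdot,q})\|_T^2+\frac{a^2}2\le\frac{2\Delta}{\eta T}+\nu^2+L^2e^2.\tag{14}$$

By (13), $L^2e^2\le12L^2\|S\|_T^2+a^2/48+3\nu^2$. Substituting in (14) gives $a\lesssim\Gamma$, and $\|\nabla F(\bar x^{\cdot,q})\|_T\lesssim\Gamma$ for at least one $q$. Then (11) and (13) give $L\varrho\lesssim\Gamma$ and $Le\lesssim\Gamma$, and (12) gives the last claim of the lemma.

Finally, $\|\nabla F(\bar y)\|_T\le\|\nabla F(\bar x^{\cdot,q})\|_T+2L\varrho$ and $\sqrt{\mathcal M_T}\le\|\nabla F(\bar y)\|_T+Le$. Hence $\mathcal M_T^+\lesssim\Gamma^2$. ∎

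### B. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1:* The mean of $R(z)$ over the unit circle is $\Pi$, so $\kappa\ge1$. For $0\le\rho<1$,

$$\sum_{k\ge0}(k+1)^2\rho^{2k}=\frac{1+\rho^2}{(1-\rho^2)^3}\in\Big[\frac1{4(1-\rho)^3},\ \frac1{(1-\rho)^3}\Big].\tag{15}$$

The general bounds follow from (15), $\|W^k\Pi\|\le\lambda_w^k$ and $\|I-W\|\le2$. For normal $W$, (3) follows from unitary diagonalization, (15), and $|1-\lambda_i|\ge1-|\lambda_i|$.

If $W$ is lazy, then $2W-I$ is doubly stochastic and has norm at most one. The parallelogram law gives

$$\|(I-W)u\|^2\le\|u\|^2-\|Wu\|^2.\tag{16}$$

For $x\perp\mathbf 1$, $|z|=1$ and $u=R(z)x$, we have $u=x+zWu$. So the right side of (16) is at most $2\|u\|\|x\|\le2\|x\|^2/\delta$. Thus $\|(I-W)R(z)\|\le\sqrt{2/\delta}$, and $\kappa\le\sqrt2\,\delta^{-3/2}$.

With $b_k=\|W^k\Pi\|_F^2/N\le\lambda_w^{2k}$, (16) also gives

$$H\le\sum_k\big[b_k+(k+1)^2(b_k-b_{k+1})\big]=\sum_k(2k+2)b_k\le2/\delta^2.\qquad∎$$

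*Proof of Theorem 1:* Under (4a), $C=-(I-W)RU^{\cdot,0}$, so

$$(\mathcal LU)^{\cdot,0}=\eta z(I-W)R^2U^{\cdot,0}-\gamma zR\sum_{q<E}U^{\cdot,q}.\tag{17}$$

By (F1), this has norm at most $2\kappa\eta\|U\|_T$, and $\|C\|_T\le2\kappa\|U\|_T$. Then (10) gives $\|\mathcal LU\|_T\le5\kappa\eta\|U\|_T$.

If $B$ does not depend on $q$, (9) gives $C+\Pi B=WR(1-z)B$. Hence $\|\mathcal LB\|_T\le(\kappa^2+\kappa)\eta\|(1-z)B\|_T$. So Lemma 1 applies with $K=\kappa$.

It remains to bound $S$. By (F2), each of $(I-W)R^2\Xi^{\cdot,0}$, $(I-W)R\,\Xi^{\cdot,0}$, $R\,\Xi^{\cdot,q}$ and $\Pi\Xi^{\cdot,q}$ has norm at most $\sigma\sqrt H$. For the constant array, $C^r+\Pi B^0=W^{r+1}\Pi B^0$, and therefore

$$(\mathcal LB^0)^{r,0}=-\eta rW^r\Pi B^0,\qquad(\mathcal LB^0)^{r,q}=-(\eta r+\gamma q)W^{r+1}\Pi B^0\quad(q\ge1).\tag{18}$$

Using (15), we conclude that

$$\|S\|_T\le4s_\sigma+s_\zeta,\qquad s_\sigma\triangleq\eta\sigma\sqrt H,\qquad s_\zeta\triangleq\frac{\eta\lambda_w\zeta}{\sqrt{\delta^3T}}.\tag{19}$$

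Lemma 1 now gives (5). ∎

### C. Proof of Theorem 2(i)

It suffices to give one instance for each of the four terms of $\Psi$.

**Step 1: the term $\Delta/(\eta T)$.** Let $f_n(y)=hy^2/2$ with $h=\min\{L,1/(2\eta T)\}$, $y^0=\sqrt{2\Delta/h}$, and no noise. All agents run gradient descent. For $t\le ET$ we have $(1-\gamma h)^t\ge1/2$, so $\mathcal M_T\ge h\Delta/2$. This gives the first term, and also the claim for $\eta LT<C_1$.

From now on, $\eta LT\ge C_1$. The remaining instances are $\ell$-smooth with $\ell=c_0L$, and start at $y^0=0$, which minimizes $F$. We choose universal constants in the following order: a large $A\ge1$, a small $c_0\le1$, and a large $C_1$. Then $\theta=\kappa\eta\ell\le c_0C_0$ is as small as needed. Also $\eta\ell T\ge c_0C_1$ and $T/\kappa\ge C_1/C_0$ are as large as needed. Lemma 1 applies with $\ell$ in place of $L$ and with $\Delta=0$.

We will use the following tail estimate. For $\rho\le\lambda_w$, the terms $k\ge P$ of either series $\sum\rho^{2k}$ or $\sum(k+1)^2\rho^{2k}$ make up a fraction of its sum that is at most

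$$8\rho^P\le8e^{-P/\kappa}.\tag{20}$$

This is immediate for the first series. For the second, use $\rho^{2k}\le\rho^P\rho^k$, $\sum(k+1)^2\rho^k\le2/(1-\rho)^3$ and (15). The last inequality uses $\kappa\ge1/\delta$.

**Step 2: the term $L\gamma\sigma^2/N$.** Let $f_n(y)=\ell y^2/2$, with independent $\mathcal N(0,\sigma^2)$ noise. Then $\mu^t=\ell\bar x^t$, and

$$\mathbb E|\mu^t|^2=\frac{\ell^2\gamma^2\sigma^2}N\sum_{k<t}(1-\gamma\ell)^{2k}\ge\frac{\ell\gamma\sigma^2}{2N}\big(1-e^{-2\gamma\ell t}\big).$$

The rounds $r\ge T/2$ give $\mathcal M_T\gtrsim\ell\gamma\sigma^2/N$.

**Step 3: the term $L^2s_\zeta^2$.** Let $u$ be a nonconstant character, so that $Wu=\lambda u$, $|u_n|=1$ and $\sum_nu_n=0$. On $\mathbb C^2\cong\mathbb R^4$, with $^*$ denoting complex conjugation, consider

$$f_n(x,w)=\Phi(x)+\operatorname{Re}\big[\big(u_n(b+\ell w)\big)^*x\big].\tag{21}$$

Then $F=\Phi$, $\nabla_xf_n=\nabla\Phi+u_n(b+\ell w)$ and $\nabla_wf_n=\ell u_n^*x$.

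Take $\Phi=0$, $b=\zeta$, $|\lambda|=\lambda_w$, and no noise. By induction, the iterates have the form $x_n=u_n\alpha$ and $w_n=w$. Therefore $\mu=(0,\ell\alpha)$ and $\sqrt{\mathcal M_T}=\ell\|\Pi Y\|_T$.

By (15), (18) and (20), $\|S^{\cdot,0}\|_T\ge s_\zeta/4$. By Lemma 1 and (19), $\|\Pi Y-S^{\cdot,0}\|_T\lesssim\theta s_\zeta$. For small $\theta$, we get $\mathcal M_T\gtrsim\ell^2s_\zeta^2$.

**Step 4: the term $L^2s_\sigma^2$.** By Step 2, we may assume $\gamma\sigma^2/N\le\ell s_\sigma^2$. Give every agent the convex scalar function with derivative

$$f'(y)=\frac\ell3(2y+|y|).$$

Such piecewise quadratics were used to expose the bias of local SGD in [15], [16]. A constant bias need not show in $\mathcal M_T$, so we make it oscillate.

Let $P=\lceil A\kappa\rceil$. The entries of $\Xi^{r,q}$ are independent $\mathcal N(0,\sigma^2)$ variables if $r\bmod4P<2P$, and zero otherwise. Put

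$$\mathcal T=\{r\ge0:\ P\le r\bmod4P<2P,\ \ r+2P<T\},\qquad r'=r+2P.$$

Since $T\ge4P$, we have $|\mathcal T|\ge T/8$.

By (17), the entries of $S^{r,0}$ are centered Gaussian variables. By translation invariance, they have a common variance. It is the sum of

$$\beta_k=\frac{\sigma^2}N\Big[\big\|\eta(k+1)(I-W)W^k-\gamma W^k\Pi\big\|_F^2+(E-1)\gamma^2\|W^k\Pi\|_F^2\Big]$$

over the $k<r$ for which round $r-1-k$ is noisy.

Use $E\ge2$ and $\|U-V\|_F^2+\|V\|_F^2\ge\|U\|_F^2/2$. These show that $\beta_k$ is at least $\eta^2\sigma^2/2$ times the $k$-th term of $H_1$. It is also at most $2\eta^2\sigma^2$ times the $k$-th term of $H$.

For $r\in\mathcal T$, the $P$ rounds before $r$ are noisy and the $P$ rounds before $r'$ are noiseless. Apply (20) to each eigenvalue and use $H_1\ge H/5$. For $A\ge3$, this gives

$$\operatorname{Var}S_n^{r,0}\ge s_\sigma^2/20,\qquad\operatorname{Var}S_n^{r',0}\le16e^{-A}s_\sigma^2.\tag{22}$$

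Lemma 1 and (19) give $a\lesssim\ell s_\sigma$. They also give

$$\|\Pi Y-S^{\cdot,0}\|_T\lesssim\theta s_\sigma.\tag{23}$$

Summing $2P$ consecutive increments of $\bar y$,

$$\|(1-z^{2P})\bar y\|_T\le2P\eta a+\sqrt{2P\eta\gamma\sigma^2/N}\lesssim(A\theta+\sqrt{A\theta})\,s_\sigma.\tag{24}$$

Let $d^r=\frac1N\sum_n|y_n^r-\bar y^r|$. Since $\frac3\ell\mu^{r,0}=2\bar y^r+\frac1N\sum_n|y_n^r|$, the triangle inequality gives

$$\frac3\ell|\mu^{r,0}|\ge d^r-3|\bar y^r|,\qquad\frac3\ell|\mu^{r',0}|\ge|\bar y^{r'}|-d^{r'}.$$

Consequently,

$$\frac3\ell\big(|\mu^{r,0}|+3|\mu^{r',0}|\big)\ge d^r-3d^{r'}-3|\bar y^{r'}-\bar y^r|.$$

Take expectations and average over $\mathcal T$. By the Cauchy–Schwarz inequality and (22)–(24),

$$\frac{12\sqrt8}{\ell}\sqrt{\mathcal M_T}\ge\Big[\frac1{\sqrt{10\pi}}-12e^{-A/2}-O\big(A\theta+\sqrt{A\theta}\big)\Big]s_\sigma .$$

Choosing $A$ large and then $c_0$ small gives $\mathcal M_T\gtrsim\ell^2s_\sigma^2$.

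The oracle need not depend on time explicitly. Add a noiseless coordinate $w$ with cost $\ell w^2/2$ and initial value $\sqrt{2\Delta/\ell}$. At step $t$, every agent has $w=(1-\gamma\ell)^t\sqrt{2\Delta/\ell}$, which determines $t$. The noise variance can thus be made a function of the query point, and the extra coordinate only increases $\mathcal M_T$. ∎

### D. Proof of Theorem 2(ii)

Let $\lambda$ attain $\kappa$ in (3), with character $u$. Since $W$ is normal and $W\ne J$, we have $\kappa>1$, so $\lambda\ne0$. Write $\lambda=\rho e^{i\varphi}$, $\delta_0=1-\rho$ and $g=|1-\lambda|$, so that $\kappa=g/\delta_0^2$.

Use the noiseless instance (21), with parameters $h,\ell\in(0,L/2]$ to be chosen. Let $\Phi$ be radial, with radial derivative $-h\min\{|x|,(2x_0-|x|)_+\}$, where $x_0=\sqrt{\Delta/h}$. Then $\Phi$ is $h$-smooth, $\Phi(0)-\inf\Phi=\Delta$, and $\nabla\Phi(x)=-hx$ for $|x|\le x_0$. Each $f_n$ is $L$-smooth.

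While the query points satisfy $|x|\le x_0$, we have $x_n^r=u_n\alpha^r$, and the $x$-component of the tracker $v_n^r$ of Remark 1 is $u_n\beta^r$. The $w$-component of the tracker is $\ell\alpha^r$, and $w$ enters the tracker only through its increments. Hence

$$(\alpha^{r+1},\beta^{r+1})^\top=\Lambda(h,\ell)\,(\alpha^r,\beta^r)^\top,\qquad(\alpha^0,\beta^0)=(0,b),$$

for a $2\times2$ matrix $\Lambda$ that is polynomial in $(h,\ell)$.

**Step 1: instability for $\ell=0$.** The first local step turns $\beta$ into $\lambda(1+\gamma h)\beta+h(1-\lambda)\alpha$. Each later step multiplies it by $1+\gamma h$. Moreover, $\beta^{r+1}=\lambda\beta^r-h(\alpha^{r+1}-\alpha^r)$. With $\tau=(1+\gamma h)^E-1\ge\eta h$ and $\tau'=(1+\gamma h)^{E-1}-1\le\tau$, we obtain

$$\Lambda(h,0)=\begin{pmatrix}\lambda-\tau'(1-\lambda)&-\lambda\tau/h\\(1+\tau')h(1-\lambda)&\lambda(1+\tau)\end{pmatrix}.$$

Its characteristic polynomial is

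$$\chi(\omega)=(\omega-\lambda)^2+\tau'(1-\lambda)(\omega-\lambda)-\tau\lambda(\omega-1).$$

Write the roots as $\lambda+e^{i\varphi}(t_0\pm t_1)$. Put $\psi=e^{-i\varphi}-\rho$, so that $|\psi|=g\le2$ and $\operatorname{Re}\psi\le\delta_0$. Vieta's formulas give

$$2t_0=\tau\rho-\tau'\psi,\qquad t_1^2=t_0^2-\tau\rho\psi,\qquad|t_0|\le3\tau/2.$$

A root lies outside the closed unit disc whenever $\operatorname{Re}t_0+|\operatorname{Re}t_1|>\delta_0$. We distinguish three cases.

*Case 1: $g\ge30\delta_0$.* Then $\rho\ge14/15$. Choose $h$ with $\tau=30/\kappa\le\delta_0$. We have

$$2(\operatorname{Re}t_1)^2=|t_1^2|+\operatorname{Re}(t_1^2)\ge\tau\rho(g-\delta_0)-2|t_0|^2\ge22\delta_0^2 .$$

Thus $\operatorname{Re}t_0+|\operatorname{Re}t_1|\ge(\sqrt{11}-3/2)\delta_0>\delta_0$.

*Case 2: $g<30\delta_0$ and $\delta_0\le1/4$.* Choose $h$ with $\tau=5\delta_0\le150/\kappa$. Then $2\operatorname{Re}t_0\ge\tau(1-2\delta_0)\ge5\delta_0/2$, so $\operatorname{Re}t_0>\delta_0$.

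*Case 3: $\delta_0>1/4$.* Here $\kappa\le32$. Choose $\eta h=128\le4096/\kappa$. Since $E\ge2$, we have $\tau'\ge64$. Hence $|\chi(1)|=(1+\tau')g^2>4$, which is impossible if both roots lie in the closed unit disc.

In every case, $\Lambda(h_0,0)$ has spectral radius above one for some $h_0\le4096/(\kappa\eta)<L/2$.

**Step 2: a persistent error.** The matrix $\Lambda(0,0)$ has spectral radius $\rho<1$, and $|\Lambda_{12}(h,0)|\ge\rho\eta$ on $[0,h_0]$. By continuity, we can fix a small $\ell>0$ with three properties:

- $\Lambda(0,\ell)$ has spectral radius below one;
- $\Lambda(h_0,\ell)$ has spectral radius above one;
- $\Lambda_{12}(h,\ell)\ne0$ on $[0,h_0]$.

Choose $h\in(0,h_0)$ for which the spectral radius equals one, and let $\omega_1,\omega_2$ be the eigenvalues. As in Appendix C, $\mathcal M_T=\frac{\ell^2}T\sum_{r<T}|\alpha^r|^2$ as long as the query points satisfy $|x|\le x_0$.

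If $\omega_1\ne\omega_2$, then $\alpha^r=b\Lambda_{12}(\omega_1^r-\omega_2^r)/(\omega_1-\omega_2)$. The $x$-components of all query points are $O(b)$, uniformly in $r$. A small fixed $b\in(0,\zeta]$ keeps them in the disc, and $\mathcal M_T$ has a positive limit.

If $\omega_1=\omega_2$, then $|\alpha^r|=b|\Lambda_{12}|r$, and the $x$-components up to round $T$ are $O(bT)$. Take $b=b_0/T$ with a small fixed $b_0\in(0,\zeta]$. Again $\mathcal M_T$ has a positive limit. ∎

### E. Proof of Theorem 3

Put $\hat U=\frac1E\sum_qU^{\cdot,q}$. Rule (4b) reads $M=\phi\hat U$, where $\phi(z)=\delta z/(1-\lambda_wz)$. On the unit circle,

$$|\phi|\le1,\qquad1-\phi=\frac{1-z}{1-\lambda_wz},\qquad|(1-z)\phi|=\delta|1-\phi|\le2\delta,\qquad\|R\|\le\frac1\delta.$$

By (9), $C=Q\hat U$ with $Q=-\phi\Pi+(1-z)\phi WR$, so $\|Q\|\le3$ on the circle. All these filters commute. Therefore (10) and (F1) give

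$$\|\mathcal LU\|_T\le4\eta\|R\hat U\|_T+3\eta\|\hat U\|_T+\gamma\max_q\Big\|\sum_{j<q}U^{\cdot,j}\Big\|_T.\tag{25}$$

This proves condition (a) of Lemma 1 with $K=1/\delta$. The rows of $\hat\Xi$ have variance at most $\sigma^2/E$, and $H_0\ge(N-1)/N\ge1/2$. So (25) and (F2) give $\|\mathcal L\Xi\|_T\lesssim\eta\sigma\sqrt{H_0/E}$.

Next, $Q+\Pi=(1-z)Q'$, where $Q'=\Pi/(1-\lambda_wz)+\phi WR$ has norm at most $2/\delta$ on the circle. For $B$ not depending on $q$, (10) therefore gives

$$\|\mathcal LB\|_T\le\frac{2\eta}\delta\Big(\|R(1-z)B\|_T+\|\Pi(1-z)B\|_T\Big).$$

This proves condition (b). For $B=B^0$, the sequence $(1-z)B$ vanishes after $r=0$. Each of the two norms is then at most $\zeta/\sqrt{\delta T}$, so $\|\mathcal LB^0\|_T\le4\eta\zeta/\sqrt{\delta^3T}$. Lemma 1 now yields (8). ∎
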